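# EXACT THRESHOLDS FOR RANDOM APPROXIMATIONS TO THE MEAN INTEGRATED SQUARE ERROR IN POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Marron and Härdle showed that the Average Square Error (ASE) and Integrated Square Error (ISE) of many curve estimators approximate the Mean Integrated Square Error (MISE), or a linearized version of it when the estimator has a random denominator. This paper determines how far such results extend to polynomial least squares, where the denominator is a matrix.

Take a uniform random design on an interval, a Lipschitz regression curve, and independent, identically distributed errors with all moments. Fit $\lambda$ coefficients, where $\lambda^2\sim\tau n\log n$. Then ASE and ISE approximate MISE if $\tau<\frac32-2\log2$, and are of smaller order than MISE if $\tau>\frac32-2\log2$. They continue to approximate each other for $\tau<\frac12$. For $3-4\log2<\tau<\frac12$ both tend to zero, while MISE, although finite, tends to infinity.

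The corresponding constants are found for design densities that behave at both endpoints like a power greater than $-\frac12$. So is the exponent of the number of replications that a simulation needs in order to recover MISE.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent, identically distributed pairs, where $X_i$ has a density $f$ on $[-1,1]$. Let $\hat g$ be an estimator of $g(x)=E[Y_1|X_1=x]$ based on the first $n$ pairs. Three measures of its accuracy are

$$\mathrm{ASE}=n^{-1}\sum_{i=1}^n[\hat g(X_i)-g(X_i)]^2,\qquad \mathrm{ISE}=\int(\hat g-g)^2f,\qquad \mathrm{MISE}=E(\mathrm{ISE}).$$

Simulation studies often use the first two in place of the third. Steele (1978) objected to this practice, and Hall (1982) justified it for certain density estimators. Marron and Härdle (1986) gave conditions on a general delta sequence estimator, with smoothing parameter $\lambda$, under which

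$$\sup_{\lambda\in\Lambda_n}\Big|\frac{\mathrm{ASE}}{\mathrm{MISE}}-1\Big|\to0,\qquad \sup_{\lambda\in\Lambda_n}\Big|\frac{\mathrm{ISE}}{\mathrm{MISE}}-1\Big|\to0\qquad\text{a.s.}\tag{1.1}$$

Their set $\Lambda_n$ may extend from $n^\epsilon$ to $n^{1-\epsilon}$. They also treated estimators with a random denominator, at a twofold price. The denominator must converge uniformly, and MISE, which need not exist, is replaced by the risk $\mathrm{MISE}^*$ of a linearization.

This leaves two questions. Is convergence of the denominator needed? And when MISE is finite, may it be put back in place of $\mathrm{MISE}^*$? Both are answered here for polynomial least squares. This estimator has a matrix for its denominator, so it lies just outside the class of Marron and Härdle, and nothing below contradicts their theorems.

Under the assumptions of Section 2, (1.1) survives even after the smallest eigenvalue of the denominator has begun to vanish like a power of $n$. It then fails at an explicit threshold inside the range $n^\epsilon\le\lambda\le n^{1-\epsilon}$. Up to a second, strictly larger threshold, ASE, ISE and $\mathrm{MISE}^*$ still agree, so comparing them gives no warning of the failure.

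Earlier work is most easily described for the uniform design. Newey (1997) obtained rates of convergence when $\lambda^3/n\to0$. Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) allowed $\lambda^2$ up to about $n/\log n$, where the denominator is still close to the identity. The expectation bounds in the first of these three papers are for a truncated estimator. Xu and Zhang (2024) showed that the power of $\lambda$ in this stability condition cannot be lowered. Mourtada (2022) bounded the untruncated risk of least squares under a small ball condition, which polynomials do not satisfy uniformly in the degree.

For equally spaced points, Coppersmith and Rivlin (1992) showed that a polynomial bounded by one at the points can be as large as $\exp(c\lambda^2/n)$. Rakhmanov (1996) introduced the constrained equilibrium problem that describes such growth, and Adcock, Platte and Shadrin (2019) gave lower bounds for deterministic points with Jacobi densities. The almost sure growth rate found below is the one that this deterministic theory suggests. To my knowledge, the exact growth of the moments, which is faster and which determines MISE, has not been found before.

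Section 2 defines the estimator and lists the assumptions. Section 3 gives the approximation theorems and their limits. Section 4 states the underlying result on the denominator, and Section 5 has examples. The proofs are in Sections 6 to 8.

## 2. Least Squares Series Estimators

Assume that

$$f(x)=h(x)(1-x^2)^{p/2-1},\qquad p>1,\tag{2.1}$$

where $h$ is continuous and positive on $[-1,1]$. Put $h_0=\min\{h(-1),h(1)\}$. The uniform design has $p=2$ and $h_0=\frac12$.

Assume also that

$$Y_i=g(X_i)+\xi_i,\tag{2.2}$$

where the $\xi_i$ are independent, identically distributed and independent of the design, with mean zero, variance $\sigma^2>0$ and all moments finite.

Finally, assume that there are polynomials $g^\circ_\lambda$ of degree less than $\lambda$ with

$$\sup_{[-1,1]}|g-g_\lambda^\circ|\le C\lambda^{-p/2}.\tag{2.3}$$

When $p=2$, every Lipschitz $g$ satisfies (2.3), by Jackson's theorem. Throughout, $C$ denotes a positive constant that does not depend on $n$ or $\lambda$.

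Let $\psi=(\psi_1,\dots,\psi_\lambda)^T$ be the first $\lambda$ orthonormal polynomials for $f$, and put $\delta_\lambda(x,y)=\psi(x)^T\psi(y)$. The least squares estimator is

$$\hat g(x)=\psi(x)^TG_\lambda^{-1}\,n^{-1}\sum_{i=1}^n\psi(X_i)Y_i,\qquad G_\lambda=n^{-1}\sum_{i=1}^n\psi(X_i)\psi(X_i)^T.$$

Let $g_\lambda$ be the projection of $g$ in $L^2(f)$ onto the polynomials of degree less than $\lambda$. Define

$$b(\lambda)=\int(g-g_\lambda)^2f,\qquad \mathrm{MISE}^*=\sigma^2\lambda/n+b(\lambda).$$

Replacing $G_\lambda$ by its mean, the identity matrix, in the formula for $\hat g-g_\lambda$ gives the delta sequence linearization

$$g_\lambda(x)+n^{-1}\sum_i\delta_\lambda(x,X_i)[Y_i-g_\lambda(X_i)].$$

Its risk is $\mathrm{MISE}^*+O(n^{-1})$, by (2.3) and the bound

$$\delta_\lambda(\cos\theta,\cos\theta)\le C\lambda(\sin\theta+\lambda^{-1})^{1-p}\le C\lambda^p,\qquad 0\le\theta\le\pi.\tag{2.4}$$

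For constant $h$, (2.4) is the standard estimate of the Jacobi Christoffel function (Nevai (1979), Section 6.3). It extends to (2.1) because $\delta_\lambda(x,x)$ is the maximum of $P(x)^2/\int P^2f$ over polynomials of degree less than $\lambda$.

## 3. Approximation Theorems and Their Limits

The smoothing parameter is best measured by

$$t=t(n,\lambda)=(\lambda^p/n)^{1/(p-1)}.$$

Fix $0<\epsilon<1/p$. For $\tau>0$, let $\Lambda_n(\tau)$ be the set of integers $\lambda\ge n^\epsilon$ with $t(n,\lambda)\le\tau\log n$. For $k>-p/4$ define

$$I(k)=h_0\int_0^\infty\frac{e^{-2ks}\,ds}{\cosh^p(s/2)},\qquad A(k)=2\max_{y\ge0}\Big[y-\frac{I(k)y^p}{p}\Big]=2\Big(1-\frac1p\Big)I(k)^{-1/(p-1)}.$$

The function $A$ is smooth and strictly increasing. The two thresholds are

$$\tau_1=\frac1{pA(1)}\ <\ \tau_0=\frac1{pA(0)}.$$

**Theorem 1.** *Assume (2.1)–(2.3). Uniformly over $\lambda\in\Lambda_n(\tau)$:*

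*(i) for every $\tau>0$, $\ \mathrm{ASE}/\mathrm{MISE}^*\to1$ a.s.;*

*(ii) for $\tau<\tau_0$, $\ \mathrm{ISE}/\mathrm{MISE}^*\to1$ a.s.;*

*(iii) for $\tau<\tau_1$, $\ \mathrm{MISE}/\mathrm{MISE}^*\to1$.*

To see that neither threshold can be raised, consider sequences $\lambda=\lambda(n)$ with

$$t(n,\lambda)/\log n\to\tau\in(0,\infty).\tag{3.1}$$

For these, $\lambda=n^{1/p+o(1)}$ and $\mathrm{MISE}^*\sim\sigma^2\lambda/n$.

**Theorem 2.** *Assume (2.1)–(2.3) and (3.1). Then*

$$\frac{\log\mathrm{MISE}}{\log n}\to\max\Big\{\frac1p,\ \tau A(1)\Big\}-1,$$

$$\limsup_{n\to\infty}\frac{\log\mathrm{ISE}}{\log n}\le\max\Big\{\frac1p,\ \tau A(0)\Big\}-1\qquad a.s.$$

*If $\xi_1$ has a bounded density, then $\log\mathrm{ISE}/\log n$ converges in probability to the right side of the last inequality.*

**Corollary.** *Assume (2.1)–(2.3). If $\tau<\tau_1$, then (1.1) holds with $\Lambda_n=\Lambda_n(\tau)$. If $\tau>\tau_1$, then along every sequence satisfying (3.1), both $\mathrm{ASE}/\mathrm{MISE}$ and $\mathrm{ISE}/\mathrm{MISE}$ tend to zero a.s.*

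A simulation would normally average over many samples. The next theorem says how many are needed.

**Theorem 3.** *Assume (2.1)–(2.3) and (3.1), with $\tau>\tau_1$. Let $\overline{\mathrm{ISE}}$ be the mean of $R_n$ independent copies of ISE, where $\log R_n/\log n\to\rho\in[0,\infty)$. Then, in probability,*

$$\frac{\overline{\mathrm{ISE}}}{\mathrm{MISE}}\to\begin{cases}0&\text{if }\rho<\tau A'(1),\\ 1&\text{if }\rho>\tau A'(1).\end{cases}$$

**Remark.** The limits of the ratios in the boundary cases, namely $\tau=\tau_0$ in Theorem 1(ii), $\tau=\tau_1$ in Theorem 1(iii) and $\rho=\tau A'(1)$ in Theorem 3, are not determined here.

## 4. The Random Denominator

Let $\Gamma=\Gamma_\lambda$ be the largest eigenvalue of $G_\lambda^{-1}$, so that

$$\Gamma=\sup_{\deg P<\lambda}\ \frac{\int P^2f}{n^{-1}\sum_iP(X_i)^2}.$$

Note that $\Gamma/n$ is nondecreasing in $\lambda$ and nonincreasing in $n$.

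**Theorem 4.** *Assume (2.1) and (3.1). Then*

$$\frac{\log\Gamma}{\log n}\to\tau A(0)\quad a.s.,\qquad\text{and}\qquad \frac{\log E\Gamma^k}{\log n}\to k\tau A(k)\quad\text{for every }k>0.$$

The variance of $\hat g$ given the design behaves, up to logarithmic factors, like $(\lambda+\Gamma)/n$. So $\tau_0$ is the point where $\Gamma$ overtakes $\lambda$, and $\tau_1$ is the point where $E\Gamma$ does.

The upper bounds in Theorem 4 are obtained through the quantity

$$B=\max\Big\{\max_{[-1,1]}|P|:\ P\text{ real},\ \deg P<\lambda,\ |P(X_i)|\le1\text{ for }i=1,\dots,n\Big\}.$$

**Lemma 1.** *Assume (2.1) and (3.1). For every $k>0$, $\ EB^{2k}\le\exp\{ktA(k)+o(t)\}$.*

Call a sequence of events *negligible* if their probabilities are $O(n^{-j})$ for every $j$.

**Lemma 2.** *Assume (2.1) and (3.1). Outside a negligible event, $\Gamma_\lambda\le t^CB^2$ and*

$$\operatorname{tr}G_{\lambda'}^{-1}\le(1+2/t)\lambda'+t^C\,\Gamma_{\lambda'}\qquad\text{for all }\lambda'\le\lambda.$$

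Lemma 2 is proved in Section 7 and Lemma 1 in Section 8.

## 5. Examples

**Uniform design.** Here $t=\lambda^2/n$ and

$$\frac1{A(k)}=I(k)=2\int_0^1\frac{u^{2k}\,du}{(1+u)^2}.$$

Thus $A(0)=1$ and $A(1)=(3-4\log2)^{-1}\approx4.397$. The thresholds are $\tau_1=\frac32-2\log2\approx0.114$ and $\tau_0=\frac12$. For Lipschitz $g$, normal errors and $\lambda^2\sim\tau n\log n$, the theorems give the following.

| Range | ASE | ISE | MISE |
|---|---|---|---|
| $\tau<\tau_1$ | $\sim\sigma^2\lambda/n$ | $\sim\sigma^2\lambda/n$ | $\sim\sigma^2\lambda/n$ |
| $\tau_1<\tau<\frac12$ | $\sim\sigma^2\lambda/n$ | $\sim\sigma^2\lambda/n$ | $n^{\tau A(1)-1+o(1)}$ |
| $\tau>\frac12$ | $\sim\sigma^2\lambda/n$ | $n^{\tau-1+o_p(1)}$ | $n^{\tau A(1)-1+o(1)}$ |

MISE tends to infinity once $\tau>3-4\log2\approx0.227$, whereas ISE tends to zero for all $\tau<1$. In the last row $\mathrm{ISE}/\mathrm{ASE}\to\infty$ in probability, which is the kind of discrepancy that Steele (1978) warned of.

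The constant in Theorem 3 is

$$A'(1)=\frac{4(1+\log2-\pi^2/6)}{(3-4\log2)^2}\approx3.729.$$

At $\tau=0.4$, for instance, about $n^{1.49}$ replications are needed to recover MISE.

**Designs vanishing at the endpoints.** For $f(x)=\frac34(1-x^2)$ one has $p=4$, $I(0)=1$ and $I(1)=12\log2-8$. Hence $\tau_0=\frac16$ and $\tau_1=\frac16(12\log2-8)^{1/3}$. Both thresholds occur at $\lambda$ of order $n^{1/4}(\log n)^{3/4}$. By taking $p$ large, (1.1) can be made to fail at an arbitrarily small power of $n$, even with $g=0$ and normal errors.

## 6. Proofs of Theorems 1, 2 and 3

This section takes Theorem 4 and Lemma 2 as given. Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The following standard inequalities are used, the first three for $k\ge2$.

(a) (Rosenthal (1970).) The mean of $n$ independent copies of a variable with values in $[0,R]$ and expectation $\mu$ differs from $\mu$ by at most $C_k[(R\mu/n)^{1/2}+R/n]$ in $L^k$.

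(b) (Marcinkiewicz–Zygmund.) Independent centered Euclidean vectors $U_i$ satisfy $\big\||\sum U_i|^2\big\|_k\le C_k\big\|\sum|U_i|^2\big\|_k$, with $C_k$ independent of the dimension.

(c) (Whittle (1960).) For a symmetric matrix $M$, $\|\xi^TM\xi-\sigma^2\operatorname{tr}M\|_k\le C_k(\operatorname{tr}M^2)^{1/2}$.

(d) (Matrix Bernstein inequality, Tropp (2012).) Let $M_i$ be independent, identically distributed, nonnegative definite $\lambda\times\lambda$ matrices of norm at most $R$, whose mean has norm at most 1. For $0<u\le1$,

$$P\Big[\Big\|n^{-1}\sum M_i-EM_1\Big\|>u\Big]\le2\lambda\exp(-nu^2/3R).$$

Write $U\prec V$ if, for each $\eta>0$, almost surely $|U|\le n^\eta V$ for all large $n$ and all $\lambda\in\Lambda_n(\tau)$. As in Marron and Härdle (1986), this follows from a union bound and the Borel–Cantelli lemma whenever $\|U/V\|_k\le C_k(\log n)^C$ for all $k$.

**Decompositions.** Drop the subscript on $G_\lambda$. Let $H$ be the hat matrix, and let $|\cdot|_n^2$ denote the mean square over the design. Put $r=g-g_\lambda$ and

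$$u=G^{-1}n^{-1}\sum\psi(X_i)\xi_i,\qquad v=n^{-1}\sum\psi(X_i)r(X_i).$$

Then

$$\mathrm{ASE}=|H\xi|_n^2+|g-Hg|_n^2,\qquad |g-Hg|_n^2=|r|_n^2-v^TG^{-1}v,\tag{6.1}$$

$$\mathrm{ISE}=b(\lambda)+|u+G^{-1}v|^2,\tag{6.2}$$

$$\mathrm{MISE}=b(\lambda)+\sigma^2n^{-1}E\operatorname{tr}G^{-1}+E|G^{-1}v|^2.\tag{6.3}$$

**Noise terms.** Applying (c) conditionally on the design gives

$$|H\xi|_n^2-\sigma^2\lambda/n\prec\lambda^{1/2}/n,\qquad |u|^2-\sigma^2n^{-1}\operatorname{tr}G^{-1}\prec n^{-1}(\Gamma\operatorname{tr}G^{-1})^{1/2}.\tag{6.4}$$

Also,

$$\operatorname{tr}G^{-1}\ge2\lambda-\operatorname{tr}G,\qquad E\operatorname{tr}G=\lambda,\qquad \operatorname{tr}G-\lambda\prec\lambda^{1/2},\tag{6.5}$$

the last by (a) and (2.4).

**Bias terms.** Least squares reproduces $g_\lambda^\circ$ and is a contraction for $|\cdot|_n$. So (2.3) gives

$$|g-Hg|_n^2\le C\lambda^{-p},\qquad b(\lambda)\le C\lambda^{-p},\qquad |G^{-1}v|^2\le C(1+\Gamma)\lambda^{-p}.\tag{6.6}$$

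The polynomial $g_\lambda^\circ-g_\lambda$ has $L^2(f)$ norm at most $C\lambda^{-p/2}$. By (2.4) it is uniformly bounded, and hence so is $r$. Since $Ev=0$, (a), (b) and (2.4) now give

$$|r|_n^2-b(\lambda)\prec\lambda^{-1/2}\,\mathrm{MISE}^*,\qquad |v|^2\prec(\lambda^p/n)\,\mathrm{MISE}^*,\qquad E|v|^2\le C/n.\tag{6.7}$$

Fix $0<\eta<1/(p+1)$. Call $\lambda$ *small* if $\lambda^p\le n^{1-\eta}$ and *large* otherwise. By (d) and (2.4), outside a negligible event $\Gamma\le2$ for all small $\lambda$. For large $\lambda$,

$$\lambda^{-p}\le n^{\eta-1}=o(\lambda/n).$$

**Proof of Theorem 1.** Part (i) follows from (6.1) and (6.4), using (6.7) for small $\lambda$ and (6.6) for large $\lambda$.

For the other parts, choose $0<\tau'<\tau$ with $\tau'A(1)<\epsilon$. Apply Theorem 4 to the largest elements of $\Lambda_n(\tau')$ and $\Lambda_n(\tau)$, and recall that $\Gamma_\lambda$ is monotone in $\lambda$. Elements of $\Lambda_n(\tau')$ are at least $n^\epsilon$, and the remaining elements of $\Lambda_n(\tau)$ are $n^{1/p+o(1)}$. So there is a $\gamma>0$ such that, for large $n$ and all $\lambda\in\Lambda_n(\tau)$,

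$$\Gamma_\lambda\le\lambda n^{-\gamma}\ \text{ a.s. if }\tau<\tau_0,\qquad E\Gamma_\lambda\le\lambda n^{-\gamma}\ \text{ if }\tau<\tau_1.\tag{6.8}$$

Take $\eta<\gamma$.

Let $\tau<\tau_0$. Lemma 2, applied to the largest element of $\Lambda_n(\tau)$, together with (6.5) and (6.8), shows that $\lambda^{-1}\operatorname{tr}G^{-1}\to1$ uniformly, a.s. By (6.4), $|u|^2\sim\sigma^2\lambda/n$ uniformly. Moreover $|G^{-1}v|^2=o(\mathrm{MISE}^*)$ uniformly, by (6.7) for small $\lambda$ and by (6.6) and (6.8) for large $\lambda$. Part (ii) follows from (6.2) and the Schwarz inequality.

Let $\tau<\tau_1$, and make the same estimates in expectation in (6.3). The negligible events contribute $o(1/n)$ by the Schwarz inequality, since $E\Gamma^2\le n^C$, $\operatorname{tr}G^{-1}\le\lambda\Gamma$ and (6.6) holds. This gives (iii). ∎

**Proof of Theorem 2.** Under (3.1), $\lambda^{-p}\le1/n$ for large $n$. By (6.3), (6.5), (6.6) and Lemma 2,

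$$\sigma^2\max\{\lambda,E\Gamma\}\le n\,\mathrm{MISE}\le n^{o(1)}(\lambda+E\Gamma).$$

Similarly, (6.2), (6.4), (6.6) and Lemma 2 give $n\,\mathrm{ISE}\le n^{o(1)}(\lambda+\Gamma)$ a.s. Theorem 4 now yields the first two assertions.

If $\tau<\tau_0$, the last assertion follows from Theorem 1(ii). If $\tau\ge\tau_0$, let $e$ be a unit eigenvector of $G^{-1}$ for the eigenvalue $\Gamma$. Then

$$e^Tu=(\Gamma/n)^{1/2}\sum a_i\xi_i,$$

where the $a_i$ depend only on the design and $\sum a_i^2=1$. Such a sum has density at most $\sqrt2$ times the bound on the density of $\xi_1$ (Rudelson and Vershynin (2015), Theorem 1.2). Since $\mathrm{ISE}\ge(e^Tu+e^TG^{-1}v)^2$,

$$P[\mathrm{ISE}\le n^{-\eta}\Gamma/n]\le Cn^{-\eta/2}$$

for each $\eta>0$. Theorem 4 completes the proof. ∎

The Corollary follows from Theorems 1 and 2, since $A(0)<A(1)$.

**Proof of Theorem 3.** For $k$ near 1 we have $\tau A(k)>1/p$. By (6.2), (6.6) and (c),

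$$E(\mathrm{ISE}^k)\le Cn^{-k}E(1+\operatorname{tr}G^{-1})^k.$$

Lemma 2 and Theorems 2 and 4 therefore give

$$R_n^{1-k}\,E(\mathrm{ISE}/\mathrm{MISE})^k\le n^{(1-k)\rho+k\tau[A(k)-A(1)]+o(1)}.\tag{6.9}$$

The constant in the exponent vanishes at $k=1$, where its derivative in $k$ is $\tau A'(1)-\rho$.

If $\rho<\tau A'(1)$, it is negative for some $k<1$ near 1. For this $k$, the left side of (6.9) bounds $E(\overline{\mathrm{ISE}}/\mathrm{MISE})^k$, by subadditivity of $x^k$.

If $\rho>\tau A'(1)$, it is negative for some $k\in(1,2)$. For this $k$, a constant times the left side bounds $E|\overline{\mathrm{ISE}}/\mathrm{MISE}-1|^k$. This uses the inequality $E|\sum U_i|^k\le2\sum E|U_i|^k$ for independent centered variables (von Bahr and Esseen (1965)). ∎

This use of moments near the first is familiar from sums of random exponentials; see Ben Arous, Bogachev and Molchanov (2005).

## 7. Proof of Theorem 4

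In this section and the next, (2.1) and (3.1) hold and $n$ is large. The angles $\Theta_i=\arccos X_i$ have the bounded density $h(\cos\theta)\sin^{p-1}\theta$. Put $\ell=t/\lambda$, so that

$$\lambda\ell=n\ell^p=t,\qquad n\ell^{p-1}=\lambda.$$

The normalized Dirichlet kernel

$$D_J(\theta)=(2J+1)^{-1}\sum_{|j|\le J}\cos j\theta$$

satisfies $D_J(0)=1$ and $|D_J(\theta)|\le\min\{1,\pi/((2J+1)|\theta|)\}$ for $|\theta|\le\pi$.

**Proof of Lemma 2.** Let $\mathcal E$ be the set of $x=\cos\theta$ with $\sin\theta<\ell t^{4/(p-1)}$, and put $T=\int_{\mathcal E}\psi\psi^Tf$. By (2.1) and (2.4),

$$\operatorname{tr}T\le t^C,\qquad n\int_{\mathcal E}f\le t^C,\qquad \delta_\lambda(x,x)\le Cnt^{-4}\ \text{ for }x\notin\mathcal E.$$

Apply (d) with $u=1/t$ to $M_i=\psi(X_i)\psi(X_i)^T1\{X_i\notin\mathcal E\}$. Outside an event of probability $2\lambda e^{-t^2/C}$, which is negligible,

$$(1-1/t)\,\mathrm{Id}\le G+T.\tag{7.1}$$

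For every $P$ of degree less than $\lambda$,

$$\int_{\mathcal E}P^2f\le B^2\sum_iP(X_i)^2\int_{\mathcal E}f.$$

Thus $T\le t^CB^2G$. Since $B\ge1$, (7.1) gives $\Gamma\le t^CB^2$.

Next restrict (7.1) to the leading $\lambda'\times\lambda'$ block, multiply by $G_{\lambda'}^{-1}$ and take traces. The result is

$$(1-1/t)\operatorname{tr}G_{\lambda'}^{-1}\le\lambda'+\Gamma_{\lambda'}\operatorname{tr}T,$$

which proves the second assertion. ∎

**Upper bounds.** One always has $\Gamma\le nB^2$. So Lemmas 1 and 2, with the Schwarz inequality on the negligible event, give

$$E\Gamma^k\le\exp\{ktA(k)+o(t)\}.$$

Markov's inequality with $k$ small then shows that, for each $\eta>0$,

$$P[\log\Gamma>t(A(0)+\eta)]\le e^{-t/C}.\tag{7.2}$$

**Green functions.** Let $F\subset[-1,1]$ be a nonempty finite union of nondegenerate closed intervals, and let $x_0\in[-1,1]\setminus F$. Let $\phi$ be the Green function of the complement of $F$ in the extended plane, with pole $x_0$. It is nonnegative, continuous except at $x_0$, and zero on $F$. It has the form

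$$\phi(z)=c+\int\log\Big|\frac{z-x}{z-x_0}\Big|\,d\nu(x),\qquad c=\phi(\infty)>0.\tag{7.3}$$

Here $\nu$ is the probability measure on $F$ that the map $x\mapsto1/(x_0-x)$ carries to the equilibrium measure of the image of $F$ (see Ransford (1995), Chapter 4). Summing (7.3) over the zeros $z$ of a polynomial $Q$ with $Q(x_0)\ne0$ gives

$$\int\log|Q(x_0)/Q(x)|\,d\nu(x)=\sum_z[c-\phi(z)].\tag{7.4}$$

For $c>0$ and $s\ge0$ put

$$\theta_c(s)=2\arctan\frac{\sinh(c/2)}{\cosh(s/2)}.$$

When $x_0=1$ and $F=[-1,\cos\theta_c(0)]$, denote the Green function by $\phi_c$ and the measure by $\nu_c$. The substitution $(1+x)/(1-x)=\cot^2(\theta/2)$ shows that $\phi_c(\infty)=c$ and

$$\phi_c(\cos\theta)=2\operatorname{arccosh}\max\{1,\ \sinh(c/2)\cot(\theta/2)\}.$$

Thus $\phi_c(\cos\theta)>s$ exactly when $\theta<\theta_c(s)$. Also $\theta_c(s)\le c$, and

$$\theta_c(s)\sim c/\cosh(s/2)\quad\text{as }c\to0,\text{ uniformly in }s.\tag{7.5}$$

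Under $\nu_c$, the variable $u=1/(1-x)$ has the arcsine law on an interval $[\frac12,U]$, where $U\ge1$ for small $c$. For $x'\in[-1,1)$ and $u'=1/(1-x')$, one has $|(1-x')/(x-x')|=u/|u-u'|\le U/|u-u'|$. Therefore

$$\int\Big|\frac{1-x'}{x-x'}\Big|^{1/4}d\nu_c(x)\le C,\tag{7.6}$$

uniformly in $x'$ and in small $c$.

**Lower bounds.** By reflection, suppose that $h(1)=h_0$. Fix $0<\eta<1$ and $y>0$. Put $N=\lfloor(1-\eta)\lambda\rfloor$, $c=y\ell$ and

$$V(x)=(1+\lambda\arccos x)^{-p-1},\qquad S=\sum_{i=1}^nV(X_i).$$

Then $ES\le Cn/\lambda^p\le C$.

Choose weighted Fekete points among the design points. That is, choose $z_1,\dots,z_N$ to maximize

$$\prod_{i<j}|z_i-z_j|\ \prod_jV(z_j)^4.$$

Let $L_j$ be the Lagrange polynomials of these points, and put $P_j=L_j/V(z_j)^4$ and $P^*=\max_j|P_j(1)|$. Exchanging $z_j$ for $X_i$ cannot increase the product, so $|P_j(X_i)|\le V(X_i)^{-4}$.

Let $j_0=\lceil5(p+1)\rceil$, and define a polynomial $\Pi$ by $\Pi(\cos\theta)=D_{\lfloor\eta\lambda/j_0\rfloor}(\theta)^{j_0}$. It has degree at most $\eta\lambda$, with $\Pi(1)=1$ and $|\Pi|\le CV^5$. Since $P_j\Pi$ has degree less than $\lambda$, (2.4) gives

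$$P_j(1)^2\le C\lambda^p\int(P_j\Pi)^2f\le C\lambda^p\,\Gamma\,n^{-1}\sum_iV(X_i)^2\le Ct^{p-1}\Gamma S.\tag{7.7}$$

For $Q(x)=\prod_j(x-z_j)$, partial fractions give

$$\frac{Q(1)}{Q(x)}=\sum_jL_j(1)\,\frac{1-z_j}{x-z_j}.$$

By (7.6) and subadditivity of the fourth root,

$$\int|Q(1)/Q|^{1/4}\,d\nu_c\le C(P^*)^{1/4}S.$$

Combine this with Jensen's inequality, (7.4), (7.7) and $\phi_c\ge0$ to obtain

$$\Gamma\ge C^{-1}t^{1-p}S^{-9}\exp\Big\{2Nc-2\sum_{i=1}^n\phi_c(X_i)\Big\}.\tag{7.8}$$

For $k>-p/4$, (7.5) shows that

$$nE[1-e^{-2k\phi_c(X_1)}]=2kn\int_0^\infty e^{-2ks}P[\Theta_1<\theta_c(s)]\,ds=2kt\,I(k)y^p/p+o(t).$$

Hence

$$\log E\exp\Big\{-2k\sum_i\phi_c(X_i)\Big\}=-2kt\,I(k)y^p/p+o(t).\tag{7.9}$$

Let $k>0$, and let $\tilde E$ denote expectation when the $X_i$ are independent with density proportional to $e^{-2k\phi_c}f$. This density is at most $2f$ for large $n$, so $\tilde ES^{-9k}\ge(\tilde ES)^{-9k}\ge1/C$. By (7.8) and (7.9),

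$$\log E\Gamma^k\ge2kt\,[(1-\eta)y-I(k)y^p/p]+o(t).$$

Letting $\eta\to0$ and maximizing over $y$ completes the proof of the assertion about moments.

Now use (7.9) with small negative $k$. By Markov's inequality,

$$\sum_i\phi_c(X_i)\le t\,[I(0)y^p/p+\eta]$$

except with probability $e^{-t/C}$. Also $P[S>t^2]\le C/t^2$. So (7.8), with the optimal $y$, and (7.2) give, for each $\eta>0$,

$$P\big[\,|t^{-1}\log\Gamma-A(0)|>\eta\,\big]\le C/(\log n)^2.\tag{7.10}$$

This bound is summable along $n_j=\lfloor\beta^j\rfloor$, for any $\beta>1$. Let $\lambda_j^-$ and $\lambda_j^+$ be the least and greatest values of $\lambda(n)$ for $n_j\le n\le n_{j+1}$. For such $n$, the value of $\Gamma/n$ lies between its values at $(n_{j+1},\lambda_j^-)$ and at $(n_j,\lambda_j^+)$. These two sequences satisfy (3.1) with $\tau\beta^{-1/(p-1)}$ and $\tau\beta^{1/(p-1)}$ in place of $\tau$. Apply (7.10) and the Borel–Cantelli lemma to each, and let $\beta\downarrow1$. This proves the almost sure assertion. ∎

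## 8. Proof of Lemma 1

The lower bound above used only the Green functions $\phi_c$. It will be shown that $\log B$ is bounded above by an expression of the same form involving some Green function, and that $\phi_c$ is the worst case. Where no confusion can arise, $\phi(\cos\theta)$ is written $\phi$, and $\nu$ is regarded as a measure in the angle. Put $\theta_0=\arccos x_0$. All $o(\cdot)$ terms below are nonrandom.

**Step 1: A rough bound.** For each $q>0$,

$$EB^q\le e^{C_q\lambda}.\tag{8.1}$$

To see this, put $N=2\lambda-1$ and $n'=\lceil(q+1)N\rceil$, which is at most $n$. Let $\Delta$ be the largest number such that some $N$ of $\Theta_1,\dots,\Theta_{n'}$ are pairwise at least $\Delta/N$ apart. From any one of these $N$ angles, the $j$-th nearest of the others is at distance at least $j\Delta/2N$.

Now $e^{i(\lambda-1)\theta}P(\cos\theta)$ is a polynomial in $e^{i\theta}$ of degree less than $N$. Lagrange interpolation, with $(N-1)!\ge(N/e)^{N-1}$, gives

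$$B\le N(2\pi e/\Delta)^{N-1}.$$

If $\Delta<r$, then some $N-1$ of the $n'$ angles have all the others within distance $r/N$ of them. Hence

$$P[\Delta<r]\le2^{n'}(Cr)^{n'-N+1}.$$

Since $n'-N+1\ge q(N-1)+1$, integration gives (8.1).

**Step 2: Properties of Green functions.** Every $\phi$ of the form (7.3) has the following three properties, with absolute constants. First,

$$\int_0^\pi\phi\,d\theta=\pi c,\qquad \nu\{|\theta-\theta_0|>r\}\le Cc/r.\tag{8.2}$$

Second,

$$\phi(x)\le Cc\qquad\text{for real }x\text{ with }|x-x_0|\ge\tfrac12.\tag{8.3}$$

Third, let $\Phi\ge0$ be bounded, continuous, concave and nondecreasing on $[0,\infty)$, and let $W\ge0$ be continuous and nondecreasing on $[0,\pi]$. Then

$$\int_0^\pi\Phi(\phi)\,W\,d\theta\ge\int_0^\pi\Phi(\phi_c)\,W\,d\theta.\tag{8.4}$$

*Proof of (8.2).* Use the expansion

$$\log|\cos\theta-\cos\theta'|=-\log2-2\sum_{j\ge1}j^{-1}\cos j\theta\cos j\theta'.$$

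It gives the first assertion. Because $\phi\ge0$, it also gives

$$\Big|\cos j\theta_0-\int\cos j\theta\,d\nu\Big|=\frac j\pi\Big|\int_0^\pi\phi\cos j\theta\,d\theta\Big|\le jc.$$

For $r<\pi$ take $J=\lceil\pi/r\rceil$, and consider

$$[1-D_J(\theta-\theta_0)]\,[1-D_J(\theta+\theta_0)].$$

This is a nonnegative cosine polynomial of degree $2J$, the absolute values of whose coefficients sum to at most 4. It vanishes at $\theta_0$, so its $\nu$-integral is at most $8Jc$. It is at least $\frac14$ for $\theta\in[0,\pi]$ with $|\theta-\theta_0|>r$. The second assertion follows.

*Proof of (8.3).* In the variable $u=1/(z-x_0)$,

$$\phi=c+\int\log|1-(x-x_0)u|\,d\nu(x).$$

This function equals $c$ at $u=0$, and is nonnegative and harmonic off the real rays $|u|\ge\frac12$. Its value at a real $u$ is at most its value at $u+i$. For real $|u|\le2$ the latter is at most $Cc$, by Harnack's inequality.

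*Proof of (8.4).* The argument is a form of Littlewood's subordination principle. For $|\zeta|<1$ put $z=(\zeta+\zeta^{-1})/2$ and

$$\chi(\zeta)=c+\int\operatorname{Log}\frac{z-x}{z-x_0}\,d\nu(x).$$

The quotient avoids $(-\infty,0]$. So $\chi$ is holomorphic, has $\chi(0)=c$, and takes values in the half strip $\{\operatorname{Re}>0,\ |\operatorname{Im}|<\pi\}$. The function

$$\chi_c(\zeta)=2\operatorname{arcsinh}\Big(\sinh(c/2)\,\frac{1+\zeta}{1-\zeta}\Big)$$

maps the disc conformally onto this half strip, and $\chi_c(0)=c$. The real parts of $\chi$ and $\chi_c$ have boundary values $\phi(\cos\theta)$ and $\phi_c(\cos\theta)$.

Let $\Psi$ be the harmonic function on the half strip for which $\Psi\circ\chi_c$ is the Poisson integral of $\Phi(\phi_c)$. Since $\Phi(\operatorname{Re}\,\cdot)$ is bounded and superharmonic, it dominates $\Psi$. Average the inequality $\Phi(\operatorname{Re}\chi)\ge\Psi\circ\chi$ over circles whose radius tends to 1. This gives

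$$\int_0^\pi\Phi(\phi)\,d\theta\ge\pi\Psi(c)=\int_0^\pi\Phi(\phi_c)\,d\theta.$$

Now fix $r\in(0,\pi)$, put $s=\Phi(\phi_c(\cos r))$, and apply this result to $\min\{\Phi,s\}$. Because $\phi_c$ is nonincreasing in $\theta$,

$$\int_r^\pi\Phi(\phi)\ge\int_0^\pi\min\{\Phi(\phi),s\}-rs\ge\int_0^\pi\min\{\Phi(\phi_c),s\}-rs=\int_r^\pi\Phi(\phi_c).$$

Since $W(\theta)=W(0)+\int_0^\theta dW(r)$, (8.4) follows.

**Step 3: Counting the design points.** Put $a=(p-1)/(2p+2)$ and $m=\lceil t^{1-a/2}\rceil$. Divide $[0,\pi]$ into equal *bins* of length $d\sim\ell t^{-a}$, and divide each bin into $\lceil t^3\rceil$ equal *cells*. The *core* of a cell is the concentric interval whose length is $1-1/t$ times that of the cell.

Let $N_j$ be the number of cores in the $j$-th bin that contain some $\Theta_i$. Define

$$N_j'=\min\{N_j,m\},\qquad \mu_j=\min\{EN_j,m\},$$

$$Z_j=\sup_{y\ge0}\,[\mu_j(1-e^{-y})-yN_j'],\qquad Z=\sum_jZ_j.$$

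As in the method of types, the single variable $Z$ measures the total shortage of design points. The claim is that

$$Ee^Z\le e^{o(t)}.\tag{8.5}$$

The indicators that disjoint sets are occupied are negatively associated (Joag-Dev and Proschan (1983)). In particular, for nonnegative nonincreasing functions of disjoint groups of them, the mean of the product is at most the product of the means. Hence

$$Ee^Z\le\prod_jEe^{Z_j},\qquad Ee^{-yN_j}\le\exp\{-(1-e^{-y})EN_j\}.$$

Now $0\le Z_j\le m$, and $Z_j=0$ when $N_j\ge m$. By the second inequality, each value of $N_j$ below $m$ contributes at most 1 to $Ee^{Z_j}$. The same inequality gives $P[N_j<m]\le\exp(m-EN_j/2)$. Therefore

$$Ee^{Z_j}\le1+\min\{m,\ \exp(2m-EN_j/2)\}.$$

At most $Ct^{1/2}$ bins come within $\ell t^{2a/(p-1)}$ of $0$ or $\pi$. In every other bin, each core has probability at least $t^{a-2}/(Cn)$, so that $EN_j\ge t^{1+a}/C$. There are fewer than $n$ bins, and $t$ is of order $\log n$. Thus

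$$Ee^Z\le(1+m)^{Ct^{1/2}}\big[1+\exp(2m-t^{1+a}/C)\big]^n=e^{o(t)},$$

which is (8.5).

Let $\bar\mu(\theta)$ equal $\mu_j/d$ on the $j$-th bin. For each fixed $K$, uniformly in $\theta$,

$$\bar\mu(\theta)/\lambda\ge h_0\min\{\theta/\ell,\ (\pi-\theta)/\ell,\ K\}^{p-1}-o(1).\tag{8.6}$$

Indeed, $n/\lambda$ times the density of $\Theta_1$ satisfies this bound, because $n\ell^{p-1}=\lambda$. The bound passes to $EN_j/(\lambda d)$ because $d=o(\ell)$ and $\lambda d/t^3\to0$. It survives truncation at $m$ because $m/(\lambda d)\to\infty$.

Fix $M>0$. By (8.6), $\lambda^{-1}\sum\mu_j\to\infty$. Also $\sum N_j'\ge(1-e^{-1})\sum\mu_j-Z$. So for large $n$,

$$\sum_jN_j'\ge\lambda\qquad\text{on the event }\{Z\le M\lambda\}.\tag{8.7}$$

**Step 4: From a polynomial to a Green function.** Suppose that $Z\le M\lambda$ and $B>\sqrt2$. Let $P$ attain the maximum that defines $B$, with $|P(x_0)|=B$, and put $Q=P^2-1$.

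From the $j$-th bin, for each $j$, select $N_j'$ design angles lying in different cores. Put $d_0=d/(4t\lceil t^3\rceil)$. Each selected angle is at least $2d_0$ from the ends of its cell, and $Q(\cos\theta)\le0$ there. It is therefore of one of two types.

1. It lies in a closed interval of length $d_0$ on which $Q(\cos\theta)\le0$. In this case, spread unit mass uniformly over such an interval.

2. Its component of the set $\{Q(\cos\theta)\le0\}$ is shorter than $d_0$. The ends of this component give two zeros of $Q$, or a double zero if they coincide. In this case, put mass $\frac12$ at each end.

Call the resulting measure $\alpha$. Since $Q$ has at most $2\lambda-2$ zeros, (8.7) shows that the first type occurs.

Let $F$ be the image under the cosine of the union of the intervals of the first type. Then $|Q|\le1$ on $F$ and $x_0\notin F$. Let $\phi$, $c$ and $\nu$ be as in (7.3). Since $\phi$ is nonnegative and vanishes on $F$, (7.4) gives

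$$\log(B^2-1)\le2\lambda c-2\int\phi\,d\alpha.\tag{8.8}$$

Next $\alpha$ is replaced by the measure $\bar\alpha$ that spreads mass $N_j'$ uniformly over the $j$-th bin, for each $j$. Let $\kappa(\theta)=\log|\sin(\theta/2)|$ and

$$U(\theta')=\int[\kappa(\theta-\theta')+\kappa(\theta+\theta')]\,d(\alpha-\bar\alpha)(\theta).$$

The two measures have equal mass, so (7.3) gives

$$\int\phi\,d(\alpha-\bar\alpha)=\int[U(\theta')-U(\theta_0)]\,d\nu(\theta').$$

Define $U_0$ in the same way as $U$, with $\kappa_0=\max\{\kappa,\kappa(d_0)\}$ in place of $\kappa$. Three estimates are needed.

First, $U(\theta_0)\le U_0(\theta_0)+C$. This holds because $\kappa\le\kappa_0$ and $\bar\alpha$ has density at most $m/d\le1/d_0$.

Second, $U(\theta')\ge U_0(\theta')-C$ when $\cos\theta'\in F$. This holds because, within distance $d_0$ of $\pm\theta'$ modulo $2\pi$, the measure $\alpha$ has no atoms and has density at most $1/d_0$.

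Third, with $r=|\theta'-\theta_0|$,

$$|U_0(\theta')-U_0(\theta_0)|\le Cm\log(2+r/d_0).$$

To check this, note that the distribution function of $\alpha-\bar\alpha$ is bounded by $m$ and vanishes at the ends of each bin. After integration by parts, it suffices to bound the variation of $\kappa_0(\theta-\theta')-\kappa_0(\theta-\theta_0)$ over a period. Within distance $2(r+d_0)$ of $\theta_0$, each term has variation at most $C\log(2+r/d_0)$. At a greater distance $s$, the derivative of the difference is at most $Cr/s^2$ in absolute value, and this has a bounded integral.

By (8.2),

$$\int\log(2+|\theta'-\theta_0|/d_0)\,d\nu(\theta')\le C+\log(2+c/d_0)\le C\log t+c/\ell.$$

Since $m\log t=o(t)$ and $m/\ell=o(\lambda)$, (8.8) becomes

$$\log B\le(1+o(1))\lambda c-\sum_jN_j'\bar\phi_j+o(t),\tag{8.9}$$

where $\bar\phi_j$ is the average of $\phi$ over the $j$-th bin.

**Step 5: Conclusion.** For $q>0$ let $\Phi_q(y)=(1-e^{-qy})/q$, so that $\Phi_q(y)\le y$. The definition of $Z_j$, with $y=q\bar\phi_j$, and Jensen's inequality give

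$$\sum_jN_j'\bar\phi_j\ge\int_0^\pi\Phi_q(\phi)\,\bar\mu\,d\theta-Z/q.$$

The bound (8.6) is symmetric, so we may suppose that $x_0\ge0$. Let

$$W(\theta)=h_0\min\{\theta/\ell,K\}^{p-1}.$$

By (8.6), $\bar\mu\ge\lambda(W-o(1))$ on $[0,\pi-K\ell]$. By (8.3), the integral of $\phi$ over $[\pi-K\ell,\pi]$ is $o(c)$. Using also $\int\phi\,d\theta=\pi c$, we find

$$\int\Phi_q(\phi)\,\bar\mu\,d\theta\ge\lambda\int\Phi_q(\phi)\,W\,d\theta-o(\lambda c).$$

Now apply (8.4) and substitute in (8.9). The result is

$$\log B\le\lambda\Big[(1+o(1))c-\int_0^\infty e^{-qs}\int_0^{\theta_c(s)}W(\theta)\,d\theta\,ds\Big]+\frac Zq+o(t).\tag{8.10}$$

This holds for all $q>0$ at once, and the error terms do not depend on $q$.

Given $k>0$, choose $K$ so large that

$$\tfrac14e^{-2k}h_0(K/4)^{p-1}\ge2+M/(2k).$$

*Case $c\le K\ell$.* Take $q=2k$ and write $c=y\ell$. By (7.5), the first term on the right of (8.10) is

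$$t\,[y-I(k)y^p/p]+o(t)\le tA(k)/2+o(t).$$

*Case $c>K\ell$.* Put $c^+=\max\{c,1\}$ and $c^-=\min\{c,1\}$, and take $q=2k/c^+$. For $s\le c^+$ one has $e^{-qs}\ge e^{-2k}$ and $\theta_c(s)\ge c^-/2$. On $[c^-/4,c^-/2]$ one has $W\ge h_0(K/4)^{p-1}$. So the double integral in (8.10) is at least $(2+M/(2k))c$. Because $Z\le M\lambda$, it follows that

$$\log B\le\frac{Zc^+-M\lambda c}{2k}+o(t)\le\frac Z{2k}+o(t).$$

In both cases, and trivially when $B\le\sqrt2$,

$$B^{2k}\le\exp\{ktA(k)+Z+o(t)\}\qquad\text{on }\{Z\le M\lambda\}.$$

By (8.5), this event contributes at most $\exp\{ktA(k)+o(t)\}$ to $EB^{2k}$. By (8.1), (8.5) and the Schwarz inequality, its complement contributes at most

$$\exp\{(C_{4k}-M)\lambda/2+o(t)\}.$$

Taking $M>C_{4k}$ proves Lemma 1. ∎
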